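# From Measurement Noise to Latency: A Short Proof of the Optimal Preprocessing Theorem for Scalar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a scalar continuous-time linear system observed by a sensor that spends a time $\tau$ refining its data, after which the measurement noise has intensity $b/\tau$. A theorem of Ballotta, Schenato, and Carlone gives the steady-state error variance of the delayed Kalman filter, its limits, and a cubic equation for its unique minimizer. Their proof relies on a quasi-convexity claim that is left to graphical inspection. We make two contributions. First, we give a short and complete proof of the whole theorem. We show that measurement noise costs exactly as much as an additional delay, so that the variance is an increasing function of one strictly convex *effective delay*. Second, we apply the same identity to identical sensors whose communication and fusion delays are constant or proportional to $1/\tau$. In this setting, the optimal number of sensors is unique up to a tie between consecutive values.

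*Keywords:* processing network, processing latency, Kalman–Bucy filter, age of information, convexity.

## 1. Introduction

Robots and other embedded devices can often improve a measurement by working on it for longer. A drone that extracts more features from an image, for instance, locates its target more precisely. Meanwhile the target moves, and the refined measurement describes an older state. How long should the sensor compute before it reports?

Ballotta et al. (2020a, Theorem 2) answer this question for a scalar linear system with measurement noise inversely proportional to the computation time. The optimal delay is unique and solves a cubic equation. They obtain the cubic by differentiating the error variance, and they deduce global optimality from strict quasi-convexity, for which they refer to a graphical analysis. The journal version (Ballotta et al., 2020b, Theorem 1) extends the statement to homogeneous networks, and also describes its proof as based on quasi-convexity. That proof is in a supplementary appendix which we have not examined, so our detailed comparison is with the conference paper. We know of no other proofs.

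Related work on *Age of Information* expresses estimation error through the age of the latest sample. With noiseless samples taken independently of the signal, the mean squared error is an increasing function of this age. See Sun et al. (2017) for the Wiener process and Ornee and Sun (2019, Lemma 4) for the Ornstein–Uhlenbeck process. We borrow this viewpoint, and the function $q$ below is their age penalty. Our added step is to assign an age to the measurement noise as well.

Related work in estimation theory treats noisy observations directly. Venkat et al. (2013) study the trade-off between lookahead and signal-to-noise ratio, with explicit errors for Ornstein–Uhlenbeck inputs. Wang et al. (2020) describe observation noise as a correction to the value of information. Thus, trading time against noise is an established idea, and the use of hyperbolic functions for scalar Riccati equations is classical. Here we combine them to turn the choice of the preprocessing delay into a convex problem.

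Our contributions are organized as follows. Section 2 gives the model and the only external result we use, the Kalman–Bucy variance equation. Section 3 states the theorem at full strength, for stable, marginally stable, and unstable scalar systems, together with the identity behind our proof. The entire proof is in Appendix A. Section 4, which that proof does not need, applies the identity to networks of identical sensors. Section 5 concludes.

## 2. Estimation with delayed measurements: problem formulation

### 2.1 System and sensor

**Dynamical system:** The state $x_t\in\mathbb R$ obeys

$$dx_t=ax_t\,dt+dw_t,\tag{1}$$

where $a\in\mathbb R$, and $w_t$ has zero-mean uncorrelated increments of variance $\sigma_w^2\,dt$, with $\sigma_w^2>0$. The initial state $x_{t_0}$ has mean $\mu_0$ and variance $p_0\ge0$.

**Sensor:** The measurement is

$$z_t=x_t+v_t,\tag{2}$$

where $v_t$ is zero-mean white noise of intensity $r=\sigma_v^2(\tau)>0$, and $\tau$ is the preprocessing delay. As usual, $x_{t_0}$, $w$, and $v$ are mutually uncorrelated.

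**Estimator:** The Kalman estimate $\hat x_t$ is the affine least-squares estimate of $x_t$ from the measurements taken up to time $t-T$, where $T\ge0$ is the total delay. For $T=0$, its error variance $p(t)$ solves (Kalman and Bucy, 1961)

$$\dot p=\sigma_w^2+2ap-\frac{p^2}{r},\qquad p(t_0)=p_0.\tag{3}$$

Only first and second moments are involved. In the Gaussian case, $\hat x_t$ is also the conditional mean.

### 2.2 Optimal preprocessing

**Problem 1.** Given $r$ and $T$ as functions of $\tau$, minimize the steady-state error variance

$$P(\tau)\doteq\lim_{t\to+\infty}\operatorname{var}(x_t-\hat x_t).$$

Throughout, we write $s\doteq\sigma_w^2/b$ for the ratio between the process noise and the sensor coefficient $b>0$, and

$$q(t)\doteq\sigma_w^2\int_0^t e^{2au}\,du=\frac{\sigma_w^2}{2a}\left(e^{2at}-1\right).\tag{4}$$

Quotients by $a$ are extended by continuity to $a=0$. The function $q$ is strictly increasing. It is the error variance of a prediction made from an *exact* measurement of age $t$.

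## 3. Single sensor: preprocessing delay $\tau$

In this section preprocessing is the only source of latency. The following is Theorem 2 of Ballotta et al. (2020a), where $P$ is denoted by $p_{\infty|\infty-\tau}$. We include the monotonicity of $P$ in the statement.

**Theorem 2 (Optimal delay of one sensor).** *Consider (1)–(2) with $a\in\mathbb R$, $\sigma_w^2>0$, $p_0\ge0$, $T=\tau>0$, and $\sigma_v^2(\tau)=b/\tau$, $b>0$. Then*

$$P(\tau)=\frac{b\,e^{2a\tau}}{\tau}\left(a+\sqrt{a^2+\frac{\sigma_w^2}{b}\tau}\right)+\frac{\sigma_w^2}{2a}\left(e^{2a\tau}-1\right)\tag{5}$$

*and*

$$\lim_{\tau\to0^+}P(\tau)=\lim_{\tau\to+\infty}P(\tau)=\begin{cases}+\infty,&a\ge0,\\[1mm] \dfrac{\sigma_w^2}{2|a|},&a<0.\end{cases}\tag{6}$$

*The function $P$ has a unique global minimizer $\tau_{\rm opt}>0$, which is the only positive solution of*

$$\frac{\sigma_w^2}{b}\tau_{\rm opt}^3+a^2\tau_{\rm opt}^2=\frac14.\tag{7}$$

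*It is strictly decreasing on $(0,\tau_{\rm opt}]$ and strictly increasing on $[\tau_{\rm opt},+\infty)$.*

**Proof.** See Appendix A.

The proof rests on the *noise-equivalent delay*

$$\theta(r)\doteq\frac1a\operatorname{arsinh}\left(a\sqrt{\frac{r}{\sigma_w^2}}\right).\tag{8}$$

In steady state, an up-to-date noisy record gives the same error variance as an exact measurement of age $\theta(r)$. Any actual delay adds to this age, so for every $r>0$ and $T\ge0$,

$$\boxed{\,P=q(\Delta),\qquad \Delta\doteq T+\theta(r).\,}\tag{9}$$

We call $\Delta$ the *effective delay*. Minimizing $P$ is the same as minimizing $\Delta$, and in the setting of Theorem 2,

$$\Delta'(\tau)=1-\frac{1}{2\sqrt{s\tau^3+a^2\tau^2}}.\tag{10}$$

### 3.1 Comparison with the original argument

Formula (5) is standard filtering, and we derive it essentially as Ballotta et al. (2020a) do. From there, their argument requires four separate tasks:

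1. evaluating the limits of (5), whose terms behave differently according to the sign of $a$;
2. differentiating (5) and reducing the result to a cubic;
3. showing that the cubic has a positive root;
4. establishing strict quasi-convexity of (5), which is the step left to a graph.

With (9), we never differentiate (5) or take its limits. The last three tasks reduce to observing that (10) increases from $-\infty$ to $1$. The first reduces to observing that $\Delta\to+\infty$ at both ends.

The identity also explains two features of the theorem. The limits in (6) coincide because both equal $q(+\infty)$. The optimal delay ignores the sign of $a$ because (8) is even in $a$.

### 3.2 Other noise models

Identity (9) holds however $r$ depends on $\tau$. It therefore also gives Corollaries 5 and 6 of Ballotta et al. (2020a), the first of which is justified graphically there.

**Corollary 3 (Power-law and exponential noise).** *Consider (1)–(2) with $T=\tau$, and let $b,\gamma>0$.*

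*(i) If $\sigma_v^2(\tau)=b\tau^{-\gamma}$, the unique minimizer of $P$ on $(0,+\infty)$ is the positive solution of $s\tau^{\gamma+2}+a^2\tau^2=\gamma^2/4$.*

*(ii) If $\sigma_v^2(\tau)=be^{-\gamma\tau}$, then $P$ has a unique minimizer on $[0,+\infty)$. It is positive if and only if $\gamma>2\sqrt{a^2+s}$.*

**Proof.** By (9) and formula (A.3) in Appendix A, $\Delta'(\tau)$ equals, respectively,

$$1-\frac{\gamma}{2\sqrt{s\tau^{\gamma+2}+a^2\tau^2}}\qquad\text{and}\qquad 1-\frac{\gamma}{2\sqrt{a^2+se^{\gamma\tau}}}.$$

Both expressions increase strictly to $1$. The first starts from $-\infty$. The second starts from a negative value exactly when $\gamma>2\sqrt{a^2+s}$. ∎

## 4. Multiple sensors: communication and fusion delays

We now let $S\in\{1,\dots,N\}$ identical sensors observe (1), with mutually uncorrelated noises of intensity $b/\tau$. The deviations of their measurements from the average are uncorrelated with both the state and the average. Hence the estimator needs only the average, which has the form (2) with $r=b/(S\tau)$.

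Following Ballotta et al. (2020a), communication takes place in parallel and fusion takes place sequentially:

$$T=\tau+\underbrace{c_0+\frac{c_1}{\tau}}_{\text{communication}}+\underbrace{S\left(f_0+\frac{f_1}{\tau}\right)}_{\text{fusion}},\qquad c_0,c_1,f_0,f_1\ge0.\tag{11}$$

This covers both their constant and their $\tau$-varying delays. We denote the resulting steady-state variance by $P(S,\tau)$.

**Theorem 4 (Identical sensors).** *Consider (1)–(2) with $r=b/(S\tau)$ and total delay (11).*

*(i) For fixed $S$, the function $P(S,\cdot)$ has the limits (6) and a unique global minimizer $\tau_{\rm opt}(S)>0$. This minimizer is strictly decreasing in each of $s$ and $a^2$.*

*(ii) On $\{1,\dots,N\}\times(0,+\infty)$, the function $P$ has either one global minimizer, or two whose values of $S$ are consecutive. The second case occurs for some parameters.*

**Proof.** See Appendix B.

Part (i), together with formula (A.2), contains Theorem 8 and Proposition 3 of Ballotta et al. (2020a). It also extends the monotonicity in that proposition to $\tau$-varying delays. Part (ii) concerns their Problem 12, for which they suggest uniqueness on the basis of simulations. The only obstruction is a tie between neighbors, of the kind they note for fixed $\tau$.

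## 5. Conclusions

For a scalar continuous-time linear system in steady state, white measurement noise is equivalent to an explicit extra delay. This reduces the optimal preprocessing theorem to the sign of one increasing function, and it also settles the joint choice of delay and number of identical sensors under model (11). The argument uses the fact that a scalar variance determines an age. We make no claim about vector states or heterogeneous sensors.

## References

Ballotta, L., Schenato, L., and Carlone, L. (2020a). From sensor to processing networks: Optimal estimation with computation and communication latency. In *21st IFAC World Congress*. arXiv:2003.08301.

Ballotta, L., Schenato, L., and Carlone, L. (2020b). Computation-communication trade-offs and sensor selection in real-time estimation for processing networks. *IEEE Transactions on Network Science and Engineering*, 7(4), 2952–2965. arXiv:1911.05859.

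Kalman, R.E. and Bucy, R.S. (1961). New results in linear filtering and prediction theory. *Journal of Basic Engineering*, 83(1), 95–108.

Ornee, T.Z. and Sun, Y. (2019). Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond. arXiv:1902.03552.

Sun, Y., Polyanskiy, Y., and Uysal, E. (2017). Sampling of the Wiener process for remote estimation over a channel with random delay. arXiv:1707.02531.

Venkat, K., Weissman, T., Carmon, Y., and Shamai, S. (2013). Information, estimation, and lookahead in the Gaussian channel. arXiv:1302.2167.

Wang, Z., Badiu, M.-A., and Coon, J.P. (2020). A value of information framework for latent variable models. arXiv:2008.08907.

## Appendix A. Proof of Theorem 2

The first two steps hold for any $r>0$ and $T\ge0$.

**Step 1: the variance.** The right-hand side of (3) is positive on $[0,p_\infty)$ and negative on $(p_\infty,+\infty)$, where

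$$p_\infty=ar+\sqrt{a^2r^2+\sigma_w^2r}\tag{A.1}$$

is its positive root. Hence $p(t)$ converges monotonically to $p_\infty$ from every $p_0\ge0$. Next,

$$x_t=e^{aT}x_{t-T}+\int_{t-T}^te^{a(t-u)}\,dw_u .$$

The integral has mean zero and variance $q(T)$, and it is uncorrelated with $x_{t-T}$ and with the available measurements. Thus $\operatorname{var}(x_t-\hat x_t)=e^{2aT}p(t-T)+q(T)$, and

$$P=e^{2aT}p_\infty+q(T).\tag{A.2}$$

For $r=b/\tau$ and $T=\tau$, this is (5).

**Step 2: noise as delay.** Put $\rho=\sqrt{r/\sigma_w^2}$. Definition (8) gives $\sinh(a\theta)/a=\rho$ and $e^{a\theta}=a\rho+\sqrt{1+a^2\rho^2}$, also for $a=0$, where $\theta=\rho$. Therefore

$$q(\theta)=\sigma_w^2\,\frac{\sinh(a\theta)}{a}\,e^{a\theta}=\sigma_w^2\rho\left(a\rho+\sqrt{1+a^2\rho^2}\right)=p_\infty .$$

Splitting the integral (4) at $T$, we obtain

$$q(T+\theta)=q(T)+e^{2aT}q(\theta)=P,$$

which is (9). From (8) we also see that $\theta>0$, that $\theta\to+\infty$ as $r\to+\infty$, and that

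$$r\,\theta'(r)=\frac{\rho}{2\sqrt{1+a^2\rho^2}}=\frac{1}{2\sqrt{a^2+\sigma_w^2/r}}.\tag{A.3}$$

**Step 3: limits and minimum.** Now $\Delta(\tau)=\tau+\theta(b/\tau)$. Both terms are positive. The first diverges as $\tau\to+\infty$ and the second as $\tau\to0^+$. So both limits of $P=q(\Delta)$ equal $\sigma_w^2\int_0^\infty e^{2au}\,du$, which is (6).

By (A.3),

$$\Delta'(\tau)=1-\frac1\tau\cdot\frac{1}{2\sqrt{a^2+s\tau}}=1-\frac{1}{2\sqrt{s\tau^3+a^2\tau^2}}.$$

This increases continuously and strictly from $-\infty$ to $1$, and it vanishes exactly when (7) holds. Hence $\Delta$ strictly decreases up to the unique positive root $\tau_{\rm opt}$ of (7), and strictly increases afterwards. Since $q$ is strictly increasing, the same holds for $P$. ∎

## Appendix B. Proof of Theorem 4

By (9), it suffices to study

$$\Delta(S,\tau)=\tau+\theta\!\left(\frac{b}{S\tau}\right)+c_0+Sf_0+\frac{c_1+Sf_1}{\tau}.$$

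**Part (i).** All terms are nonnegative, and the sum of the first two diverges as $\tau\to0^+$ and as $\tau\to+\infty$. This gives (6). By (A.3),

$$\frac{\partial\Delta}{\partial\tau}=1-\frac{c_1+Sf_1}{\tau^2}-\frac{1}{2\sqrt{Ss\tau^3+a^2\tau^2}}.$$

As a function of $\tau$, this increases continuously and strictly from $-\infty$ to $1$, so its only zero is the unique minimizer. Increasing $s$ or $a^2$ strictly raises the derivative at every $\tau$, and therefore moves the zero strictly to the left.

**Part (ii).** A global minimizer exists by part (i), because $S$ takes finitely many values. Put $S=e^\xi$, $\tau=e^\eta$, and $\Theta(u)=\theta(be^{-u})$. By (A.3),

$$\Theta'(u)=-\frac{1}{2\sqrt{a^2+se^u}}$$

is strictly increasing, so $\Theta$ is strictly convex. In the new variables,

$$\Delta=e^\eta+\Theta(\xi+\eta)+c_0+f_0e^\xi+c_1e^{-\eta}+f_1e^{\xi-\eta}.$$

Every term is convex. Along any line, at least one of $\eta$ and $\xi+\eta$ is nonconstant, so one of the first two terms is strictly convex on that line. Hence $\Delta$ is strictly convex on $\mathbb R^2$.

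Suppose that two global minimizers have sensor numbers $S_1$ and $S_2\ge S_1+2$. The segment joining them in the $(\xi,\eta)$ plane has an interior point with $\xi=\log(S_1+1)$. That point is feasible and has strictly smaller $\Delta$, a contradiction. So at most two values of $S$ are optimal, and two optimal values must be consecutive. By part (i), each has exactly one optimal $\tau$.

Finally, to exhibit a tie, take $N=2$ and $c_0=c_1=f_1=0$, and let

$$m_S=\min_{\tau>0}\left[\tau+\theta\!\left(\frac{b}{S\tau}\right)\right].$$

Since $\theta$ is strictly increasing, $m_2<m_1$. The choice $f_0=m_1-m_2>0$ gives $m_1+f_0=m_2+2f_0$, so both $S=1$ and $S=2$ are optimal. ∎
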